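# Resistance Tournament Scores: Optimal Smoothing Error for Top-Cycle and Uncovered-Set Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Tournament Equilibrium (STE) approximates Top-Cycle (TC) membership among $n$ alternatives with error $\eta+O(\gamma n\log n)$ at its least admissible depth, where $\eta$ is the edge error and $\gamma$ the temperature. We reduce this to $\eta+\frac32\gamma\log n$ without increasing the Lipschitz constant or the curvature. The new score is built from effective resistances in a network of one-way conductors. The constant $3/2$ is asymptotically optimal among monotone smoothings of the hard reachability score, and the order $\gamma\log n$ is optimal among all scores of that curvature. For the Uncovered Set (UC), the same approach gives error $\eta+\gamma\log(\sqrt2\,n)$, with optimal leading constants in both terms. A closed-form TC variant has error $\eta+O(\gamma\log^2n)$ and costs $O(n^3\log n)$. We also determine the worst-case error coefficients of the unchanged STE Top-Cycle operator to within $O(1/n)$, which shows that its factor $n\log n$ cannot be removed by a better analysis.

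## 1 Introduction

When majority preferences contain cycles, TC and UC identify the leading alternatives without imposing a ranking. Both are discontinuous functions of the pairwise probabilities, so gradient-based learning needs smooth substitutes. Alqithami (2026) constructs such scores, $t$ and $u$. For a tournament adjacency $M$, a soft adjacency $D$ at entrywise distance $\eta$ from $M$, and path depth $K\ge n-1$, Theorem 1 of that paper states

$$\|t(D)-\mathbf 1_{\mathrm{TC}(M)}\|_\infty\le\eta+\gamma\{(K-1)\log n+\log K\},\tag{1}$$

$$\|u(D)-\mathbf 1_{\mathrm{UC}(M)}\|_\infty\le3\eta+\gamma_c\log(n-1).\tag{2}$$

Its appendix lowers $3\eta$ to $2\eta-\eta^2$. At the temperature used in its experiments, Eq. (1) is vacuous by $n=24$, and the paper lists faithful TC inference at scale as open.

Cooling any operator lowers its error but makes its gradient change faster. We therefore compare scores at equal curvature. We contribute network scores whose error is logarithmic in $n$, matching lower bounds, and sharp bounds for the original operator.

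**Relation to prior work.** TC and UC come from social choice (Good, 1971; Fishburn, 1977; Miller, 1980). The closest result is that of Alqithami (2026), and we know of no later improvement of it. Gurvich (2020) studies resistance in networks of one-way conductors and obtains bottleneck paths as a limiting case. The variational principles we use are classical (Doyle and Snell, 1984), as is the concavity of resistance (Shannon and Hagelbarger, 1956). The product of path length and cut size behind our exponent also governs span programs for undirected connectivity (Belovs and Reichardt, 2012; Āriņš, 2015; Jarret et al., 2018). Repeated squaring is standard, and Feng and Yan (2026) use a log-domain version for learning acyclic graphs.

Log-sum-exp (LSE) is the usual smoothing of a maximum (Nesterov, 2005). Layerwise estimates for nested LSE give curvature bounds that grow with depth (e.g., Oral and Podder, 2026, Lemma 7.4). Samakhoana and Grimmer (2025) prove logarithmic lower bounds for convex smoothings of one maximum, whereas our targets are nonconvex. Our lower bounds combine the random-walk adversary of online prediction (Cesa-Bianchi and Lugosi, 2006) with a pairing of paths and cuts in the manner of Khrapchenko (1971) and Karchmer and Wigderson (1990). The new parts are the curvature bound that is independent of depth, the resulting scores, and the matching constants.

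## 2 Approximation target and hard cores

Let $n\ge3$, and let $\mathcal D$ be the set of matrices in $[0,1]^{n\times n}$ with zero diagonal. Call $D\in\mathcal D$ *reciprocal* if $D_{ab}+D_{ba}=1$ for $a\ne b$. Throughout, $M$ is the adjacency matrix of a strict tournament, $\|\cdot\|$ is the entrywise maximum norm, and logarithms are natural.

**Definition 1 (Hard scores).** The width of a path is its smallest entry of $D$. Let $\beta^\ell_{ab}(D)$ be the greatest width of a path from $a$ to $b$ with at most $\ell$ edges. Put
$$t_{0,a}(D)=\min_{b\ne a}\beta^{n-1}_{ab}(D),\qquad u_{0,a}(D)=\min_{b\ne a}\beta^{2}_{ab}(D).$$

TC consists of the alternatives that reach all others. UC consists of those that do so within two steps, because $c$ covers $a$ exactly when $a$ has no path of length at most two to $c$. Hence $t_0(M)=\mathbf 1_{\mathrm{TC}(M)}$ and $u_0(M)=\mathbf 1_{\mathrm{UC}(M)}$. Both hard scores are 1-Lipschitz.

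**Definition 2 (Bias and curvature).** Fix an alternative $a$ and a real function $f$ on a convex subset of $\mathcal D$.

- $f$ has *core bias* $\delta$ for TC if $|f(D)-\mathbf 1_{\mathrm{TC}(M)}(a)|\le\|D-M\|+\delta$ for all $D$ in its domain and all $M$.
- $f$ has *uniform bias* $\delta$ for TC if $|f-t_{0,a}|\le\delta$ on $\mathcal D$.
- $f$ has *curvature at most* $1/\gamma$ if each $D$ has a vector $\nabla f(D)$ such that, for all $D'$ in the domain,
$$|f(D')-f(D)-\langle\nabla f(D),D'-D\rangle|\le\|D'-D\|^2/(2\gamma).\tag{3}$$

The two biases for UC are defined in the same way, using $u_0$.

Eq. (1) is a statement about core bias. Uniform bias $\delta$ implies core bias $\delta$, since the hard scores are 1-Lipschitz. Eq. (3) holds whenever the gradient is $1/\gamma$-Lipschitz from $\ell_\infty$ to $\ell_1$. *Monotone* means nondecreasing in each entry.

## 3 Soft inference by electrical networks

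### 3.1 Canonical operators

For $z\in\mathbb R^N$, let $\operatorname{smax}_\gamma z=\gamma\log(N^{-1}\sum_ie^{z_i/\gamma})$ and $\operatorname{smin}_\gamma z=-\operatorname{smax}_\gamma(-z)$. The canonical STE scores start from $Q^{(1)}=D$ and set
$$Q^{(k)}_{ab}=\operatorname{smax}_\gamma\{\operatorname{smin}_\gamma(Q^{(k-1)}_{ac},D_{cb}):1\le c\le n\},$$
$$t_a=\operatorname{smin}_\gamma\{\operatorname{smax}_\gamma\{Q^{(k)}_{ab}:1\le k\le K\}:b\ne a\},$$
$$v(c,a)=\operatorname{smax}_{\gamma_c}\{D_{ab}(1-D_{cb}):b\notin\{a,c\}\},\qquad u_a=1-\operatorname{smax}_{\gamma_c}\{D_{ca}(1-v(c,a)):c\ne a\}.$$

### 3.2 Top-Cycle membership

Give each ordered pair $e=(x,y)$ of distinct alternatives a one-way conductor of conductance $w_e=e^{D_e/\gamma}$. The effective resistance from $a$ to $b$ is
$$r_{ab}=\min\Big\{\sum_eg_e^2/w_e:\ g\ge0\text{ is a unit flow from }a\text{ to }b\Big\}.\tag{4}$$
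Scores are returned to the unit interval by the soft clip
$$\psi(s)=\gamma\log\frac{1+e^{s/\gamma}}{1+e^{(s-1)/\gamma}}.$$
The resistance TC score is
$$t^{\rm res}_a=\psi\Big(\frac\gamma2\log\frac n2-\gamma\log\sum_{b\ne a}r_{ab}\Big).\tag{5}$$
It has no depth parameter. Its gradient can be read from the optimal flows, since $\partial r_{ab}/\partial D_e=-g_e^2/(\gamma w_e)$ by Lemma 2 below.

### 3.3 Uncovered-Set membership and a closed-form variant

Series and parallel connections give a recurrence that needs no optimization. For $a\ne b$, put $C^{(0)}_{ab}=w_{ab}$ and
$$C^{(j+1)}_{ab}=C^{(j)}_{ab}+\sum_{c\notin\{a,b\}}\Big(\frac1{C^{(j)}_{ac}}+\frac1{C^{(j)}_{cb}}\Big)^{-1},$$
$$s^{(j)}_a=\psi\Big(\frac\gamma2\log\frac{2^j}{(n-1)^{j-1}}-\gamma\log\sum_{b\ne a}\frac1{C^{(j)}_{ab}}\Big).\tag{6}$$
Define $u^{\rm res}=s^{(1)}$ and the doubling score $t^{\rm dbl}=s^{(J)}$, where $J=\lceil\log_2(n-1)\rceil$. Both are real analytic. They cost $O(n^3)$ and $O(n^3\log n)$ operations, respectively, whereas canonical TC costs order $n^4$ at $K=n-1$.

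## 4 Error bounds and optimality

We give the upper bounds first, then the lower bounds, then the comparison with the canonical operator. All proofs are in Appendix A.

**Theorem 1 (Depth-free core approximation).** Let $n\ge3$ and $\gamma>0$. Every coordinate of $t^{\rm res}$, $u^{\rm res}$ and $t^{\rm dbl}$ takes values in $[0,1]$, is monotone and 1-Lipschitz, and has curvature at most $1/\gamma$. For all $M$ and $D\in\mathcal D$, with $\eta=\|D-M\|$,
$$\|t^{\rm res}(D)-\mathbf 1_{\mathrm{TC}(M)}\|\le\eta+\gamma\log\big(1+(n-1)\sqrt{n/2}\big)\le\eta+\tfrac32\gamma\log n,\tag{7}$$
$$\|u^{\rm res}(D)-\mathbf 1_{\mathrm{UC}(M)}\|\le\eta+\gamma\log\big(1+\sqrt2(n-1)\big)\le\eta+\gamma\log(\sqrt2\,n),\tag{8}$$
$$\|t^{\rm dbl}(D)-\mathbf 1_{\mathrm{TC}(M)}\|\le\eta+\gamma\log\big(1+2^{J/2}(n-1)^{(J+1)/2}\big).\tag{9}$$
In each line, the term added to $\eta$ is also a uniform bias.

Thresholding $t^{\rm res}$ and $u^{\rm res}$ at $1/2$ therefore recovers both cores whenever $\eta+\frac32\gamma\log n<\frac12$. As $n$ grows, the TC smoothing term vanishes if $\gamma\log n\to0$, while Eq. (1) needs $\gamma n\log n\to0$.

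**Theorem 2 (Optimality at fixed curvature).** For every $\varepsilon>0$ there are $n_0$ and $c_0>0$ such that the following holds whenever $n\ge n_0$, $\gamma\log n\le c_0$, and $f$ has curvature at most $1/\gamma$.

(a) If $f$ is monotone on $\mathcal D$ and has uniform bias $\delta$ for TC, then $\delta\ge(\frac32-\varepsilon)\gamma\log n$.

(b) If $f$ has core bias $\delta$ for TC or for UC, even only on reciprocal matrices, then $\delta\ge(1-\varepsilon)\gamma\log n$. Monotonicity is not assumed here.

Thus $t^{\rm res}$ has the best leading constant in its class, and $u^{\rm res}$ has the best leading constant among all scores of its curvature. The coefficient one on $\eta$ is also necessary. The neutral matrix, with all off-diagonal entries $1/2$, is at distance $1/2$ from every tournament. So any error bound $\lambda\eta+\delta$ must have $\lambda\ge1-2\delta$.

The next result shows that comparing the scores at equal $\gamma$ does not favor the new ones.

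**Proposition 1 (Canonical curvature).** At every depth, $t_a$ has curvature at most $1/\gamma$. For fixed $n\ge4$ and $K$, as the temperatures tend to zero, any valid curvature bound is at least $(1-o(1))/\gamma$ for $t_a$ and at least $(4-o(1))/\gamma_c$ for $u_a$.

To state the sharp canonical bounds, let $y_1=1$, $y_k=\frac n2(1+y_{k-1})$, and $Y_n=y_1+\dots+y_{n-1}$. Then
$$\log Y_n=(n-2)\log(n/2)+\log2+O(1/n).\tag{10}$$

**Theorem 3 (Sharp error of the unchanged operator).** Let $n\ge3$, $K\ge n-1$, $D\in\mathcal D$ and $\eta=\|D-M\|$. Then
$$1-t_a(D)\le\eta+\gamma\log\frac{KY_n}{n-1}\qquad\text{for }a\in\mathrm{TC}(M),\tag{11}$$
$$t_a(D)\le\eta+\gamma\log(2(n-1))\qquad\text{for }a\notin\mathrm{TC}(M).\tag{12}$$
For each $n\ge5$, $K\ge n-1$ and $\eta\in[0,1)$, both coefficients of $\gamma$ are attained to within $O(1/n)$ as $\gamma\to0$, with an absolute implied constant. The canonical UC bound $2\eta-\eta^2+\gamma_c\log(n-1)$ is attained to within $o(\gamma_c)$ as $\gamma_c\to0$.

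Both TC coefficients are smaller than the one in Eq. (1), because $2(n-1)\le Y_n<(n-1)n^{n-2}$. The dependence on $K$ becomes logarithmic for members and disappears for nonmembers. At $n=12$, $K=11$ and $\gamma=0.035$, the unchanged operator with threshold $0.22$ is now certified for all $\eta\le0.11$. The sharpness statement also shows that reaching the rate in Eq. (7) requires a different operator.

| $n$ | Eq. (1) | Members, Eq. (11) | Nonmembers, Eq. (12) | Doubling, Eq. (9) | Resistance, Eq. (7) |
|---|---|---|---|---|---|
| 12 | 0.954 | 0.661 | 0.108 | 0.258 | 0.117 |
| 24 | 2.557 | 1.942 | 0.134 | 0.390 | 0.154 |
| 48 | 6.367 | 5.143 | 0.159 | 0.544 | 0.191 |
| 96 | 15.176 | 12.762 | 0.184 | 0.722 | 0.227 |

**Table 1.** TC smoothing terms at $\gamma=0.035$ and $K=n-1$, evaluated from the stated formulas. Recovery at threshold $1/2$ is certified when $\eta$ plus the term is below $1/2$.

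## 5 Interpretation and limitations

The results concern a supplied matrix. We ran no experiments and make no claim about training or predictive accuracy.

Each $r_{ab}$ is a minimum-cost flow with a separable convex quadratic objective. Given the conductances, it can be computed in strongly polynomial time (Végh, 2016). We do not claim that solving all $n(n-1)$ such problems is faster than the canonical recurrence. The doubling score is asymptotically faster, and it loses a factor of order $\log n$ in bias.

The score $t^{\rm res}$ has a Lipschitz gradient but need not be twice differentiable. Its formula is defined for all real entries, so it can be convolved with a smooth density supported on an arbitrarily small cube. This gives a $C^\infty$ score with the same regularity bounds, and adds at most the cube's radius to the bias.

At equal temperature and $\eta=0$, Eq. (8) exceeds the canonical UC bound by about $\gamma\log\sqrt2$. Its gains are the edge term, the Lipschitz constant, and the smaller curvature shown in Proposition 1.

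One constant remains undetermined. If a TC score need not be monotone, or need only have small core bias, we place its optimal coefficient of $\gamma\log n$ in $[1,\frac32]$.

## 6 Conclusion

At curvature $1/\gamma$ and small $\gamma\log n$, the least possible smoothing error for both cores has order $\gamma\log n$. Network scores attain it, with the optimal constant for UC and for monotone uniform approximation of TC. The canonical TC recurrence loses a factor of order $n$, and that loss occurs only on members of the Top Cycle.

---

# Supplementary Materials

**Reading guide.** Appendix A.1 sets up a class of smooth functions that is closed under composition. Appendices A.2–A.4 prove Theorems 1–3, and Appendix A.5 proves Proposition 1.

## A Proofs and operator properties

### A.1 Curvature under composition

Call $F:\mathbb R^N\to\mathbb R$ *regular* if every $x$ has a probability vector $(p_0,\dots,p_N)$ such that, for all $h\in\mathbb R^N$ and with $h_0=0$,
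$$-\gamma\log\sum_{i=0}^Np_ie^{-h_i/\gamma}\le F(x+h)-F(x)\le\gamma\log\sum_{i=0}^Np_ie^{h_i/\gamma}.\tag{13}$$

**Lemma 1.** A regular function is monotone and 1-Lipschitz. It satisfies Eq. (3) with gradient $(p_1,\dots,p_N)$, and this gradient is Lipschitz. Constants, coordinates and the functions $\pm\gamma\log\sum_ie^{\pm x_i/\gamma}$ (equal signs) are regular. Adding a constant or composing regular functions preserves regularity.

*Proof.* The left side of Eq. (13) is nonnegative when $h\ge0$, and both outer terms lie in $[-\|h\|,\|h\|]$. This gives monotonicity and the Lipschitz bound.

Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^X\le\mathbb EX+\rho^2/2$ when $|X|\le\rho$. Hence
$$\gamma\log\sum_ip_ie^{\pm h_i/\gamma}\le\pm\sum_ip_ih_i+\|h\|^2/(2\gamma),$$
which gives Eq. (3). Apply Eq. (3) to the increments $x\to x+h$, $x+h\to x+h+h'$ and $x\to x+h+h'$, with $\|h'\|=\|h\|$. Combining the three yields $\|\nabla F(x+h)-\nabla F(x)\|_1\le3\|h\|/\gamma$.

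For a constant or a coordinate, take $p$ to be a point mass. For the two LSE functions, take $p_0=0$ and $p_i\propto e^{\pm x_i/\gamma}$. One side of Eq. (13) is then an equality, and the other follows from Jensen's inequality. Adding a constant does not change Eq. (13).

Finally, let $F=G(F_1,\dots,F_m)$, with weights $q$ for $G$ and $p^j$ for $F_j$. Write $\Delta$ for the increment from $x$ to $x+h$. For either sign,
$$e^{\pm\Delta F/\gamma}\le q_0+\sum_jq_je^{\pm\Delta F_j/\gamma}\le q_0+\sum_i\Big(\sum_jq_jp^j_i\Big)e^{\pm h_i/\gamma}.$$
The weights on the right sum to one and do not depend on the sign. ∎

**Lemma 2.** For $a\ne b$,
$$\frac1{r_{ab}}=\min\Big\{\sum_{x\ne y}w_{xy}(\phi_x-\phi_y)_+^2:\ \phi_a=1,\ \phi_b=0\Big\}.\tag{14}$$
The function $-\gamma\log r_{ab}$ of the off-diagonal entries of $D$ is regular, with $p_e=g_e^2/(w_er_{ab})$ for the optimal flow $g$.

*Proof.* Let $C$ be the right side of Eq. (14). Clipping $\phi$ to $[0,1]$ does not increase the objective, so a minimizer $\phi$ exists. Also $C\ge w_{ab}>0$. Every nonnegative unit flow $g$ satisfies
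$$1=\sum g_{xy}(\phi_x-\phi_y)\le\sum g_{xy}(\phi_x-\phi_y)_+\le\Big(\sum g_e^2/w_e\Big)^{1/2}C^{1/2}.$$
Thus $r_{ab}\ge1/C$.

Now put $g_{xy}=w_{xy}(\phi_x-\phi_y)_+/C$. The objective in Eq. (14) is continuously differentiable, and stationarity says that $g$ is conserved outside $\{a,b\}$. The value of this flow is $\sum g_{xy}(\phi_x-\phi_y)=1$, and its energy is $1/C$. Hence $r_{ab}=1/C$ and $g$ is optimal.

The numbers $p_{xy}=w_{xy}(\phi_x-\phi_y)_+^2/C=g_{xy}^2/(w_{xy}r_{ab})$ sum to one. Replacing $D$ by $D+h$ multiplies $w_e$ by $e^{h_e/\gamma}$. Using the old $\phi$ in Eq. (14) and the old $g$ in Eq. (4) gives
$$\frac{r_{ab}(D)}{r_{ab}(D+h)}\le\sum_ep_ee^{h_e/\gamma},\qquad\frac{r_{ab}(D+h)}{r_{ab}(D)}\le\sum_ep_ee^{-h_e/\gamma}.$$
These are the two inequalities in Eq. (13). ∎

**Lemma 3.** The clip $\psi$ is regular and takes values in $(0,1)$. If $\theta\in[0,1]$ and $|s-\theta|\le\gamma\log\kappa$, then $|\psi(s)-\theta|\le\gamma\log(1+\kappa)$.

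*Proof.* The identity
$$e^{\psi(s)/\gamma}=1+\frac{1-e^{-1/\gamma}}{e^{-s/\gamma}+e^{-1/\gamma}}$$
expresses $\psi$ as a composition of the functions in Lemma 1, and shows that $\psi>0$. Direct substitution gives $\psi(1-s)=1-\psi(s)$, so $\psi<1$. Moreover,
$$\psi(s)\le\gamma\log(1+\kappa e^{\theta/\gamma})\le\theta+\gamma\log(1+\kappa).$$
The same inequality for $1-s$ and $1-\theta$ gives the lower bound. ∎

### A.2 Proof of Theorem 1: paths and cuts

*Regularity.* We have $-\gamma\log\sum_br_{ab}=-\gamma\log\sum_be^{-F_b/\gamma}$, where each $F_b=-\gamma\log r_{ab}$ is regular by Lemma 2. Likewise, each $\gamma\log C^{(j)}_{ab}$ is a composition of the LSE functions in Lemma 1. Lemmas 1 and 3 now give the stated range, monotonicity, Lipschitz bound and curvature for all three scores.

*Resistance score.* Fix $a$ and let $\theta=t_{0,a}(D)$. The edges with $D_e\ge\theta$ let $a$ reach every vertex. In that graph, the $j$-th nearest other vertex is at distance at most $j$. Sending each unit flow along a shortest path gives
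$$\sum_{b\ne a}r_{ab}\le\tfrac12n(n-1)e^{-\theta/\gamma}.$$

Let $U\ni a$ be the set reachable from $a$ by edges with $D_e>\theta$. It omits some vertex, by the definition of $\theta$, and every edge leaving it has $D_e\le\theta$. For $b\notin U$, taking $\phi=\mathbf 1_U$ in Eq. (14) gives $1/r_{ab}\le|U|(n-|U|)e^{\theta/\gamma}$. Summing over the $n-|U|$ such vertices,
$$\sum_{b\ne a}r_{ab}\ge\frac{e^{-\theta/\gamma}}{|U|}\ge\frac{e^{-\theta/\gamma}}{n-1}.$$

By these two bounds, the argument of $\psi$ in Eq. (5) is within $\gamma\log\big((n-1)\sqrt{n/2}\big)$ of $\theta$. Lemma 3 gives the uniform bias in Eq. (7).

*Series–parallel scores.* Write $\beta_j=\beta^{2^j}$. Splitting a path at an interior vertex gives
$$\beta_{j+1,ab}=\max\Big\{\beta_{j,ab},\ \max_{c\notin\{a,b\}}\min(\beta_{j,ac},\beta_{j,cb})\Big\}.$$
The recurrence for $C^{(j+1)}_{ab}$ has $n-1$ summands, and $\frac12\min(x,y)\le(1/x+1/y)^{-1}\le\min(x,y)$. By induction,
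$$2^{-j}e^{\beta_{j,ab}/\gamma}\le C^{(j)}_{ab}\le(n-1)^je^{\beta_{j,ab}/\gamma}.$$
With $\theta_j=\min_{b\ne a}\beta_{j,ab}$, it follows that
$$(n-1)^{-j}\le e^{\theta_j/\gamma}\sum_{b\ne a}1/C^{(j)}_{ab}\le2^j(n-1).$$
The argument of $\psi$ in Eq. (6) is therefore within $\gamma\log\big(2^{j/2}(n-1)^{(j+1)/2}\big)$ of $\theta_j$. Since $\theta_1=u_{0,a}$ and $\theta_J=t_{0,a}$, Lemma 3 gives the uniform biases in Eqs. (8) and (9).

Uniform bias implies core bias, which completes the proof. ∎

### A.3 Proof of Theorem 2: absorbed random walks

Suppose that $X_0,\dots,X_k$ is a finitely valued martingale in the domain of $f$, with increments of norm at most $s$. Taking expectations in Eq. (3) gives
$$|\mathbb Ef(X_k)-\mathbb Ef(X_0)|\le ks^2/(2\gamma).\tag{15}$$
We use martingales in which a few entries move far while the right side stays small.

**Lemma 4.** Fix an integer $m\ge3$ and put $s=\gamma/m$. For all large $d$ there are $k$ and $\rho>0$ with the following properties. Let a symmetric walk with steps $\pm s$ start at $-\rho$, be absorbed at $0$, and run for $k$ steps. Then it stays in $[-4m\gamma\log d,0]$, its absorption probability $p$ does not depend on $\gamma$ and satisfies $pd\to\infty$ as $d\to\infty$, and
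$$\rho-ks^2/(2\gamma)\ge(1-2/m)\gamma\log d.\tag{16}$$

*Proof.* Put $I_m=1/(2m^2)+1/(4m^4)$. Let $k$ be the largest multiple of $2m$ with $kI_m\le(1-1/m)\log d$, and let $\rho=ks/m$. Then $k\le2m^2\log d$. Since $\rho/s$ is an integer, the walk cannot jump over $0$. It also never falls below $-2ks\ge-4m\gamma\log d$.

The unabsorbed walk ends at $0$ when it makes $k\alpha$ upward steps, where $\alpha=(1+1/m)/2$. The integer $k\alpha$ is a mode of the binomial law with parameters $k$ and $\alpha$. Hence
$$p\ge\binom k{k\alpha}2^{-k}\ge\frac{e^{-k\,\mathrm{KL}(\alpha\|1/2)}}{k+1},\qquad\mathrm{KL}(\alpha\|1/2)=\sum_{j\ge1}\frac{m^{-2j}}{2j(2j-1)}\le I_m.$$
So $pd\ge d^{1/m}/(k+1)\to\infty$. Finally, the left side of Eq. (16) equals $k\gamma/(2m^2)$, and maximality of $k$ gives
$$\frac k{2m^2}\ge\frac{1-1/m}{1+1/(2m^2)}\log d-\frac1m\ge(1-2/m)\log d$$
for large $d$. ∎

**Lemma 5.** Take $d$ independent copies of a random variable, and an event for that variable with probability $p>0$. Resample one uniformly chosen copy conditionally on the event. This changes the joint law by at most $1/(2\sqrt{pd})$ in total variation.

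*Proof.* The new law has density $N/(pd)$ with respect to the old one, where $N$ counts the copies in the event. By Cauchy–Schwarz, $\frac12\mathbb E|N/(pd)-1|\le\frac12\sqrt{(1-p)/(pd)}$. ∎

*Common setting.* Fix $m$, put $L=8m\gamma\log n$, and take $c_0=1/(16m)$, so that $L\le\frac12$. We may assume $\delta\le2\gamma\log n$. Every application of Lemma 4 has $d\le n^2$, so the walks stay in $[-L,0]$. The symbol $\xi$ denotes an independent copy of the walk for each entry in which it appears.

All matrices below satisfy $|f-\frac12|\le L+\delta$. In part (a) this holds because their off-diagonal entries, and hence $t_{0,a}$, lie in $[\frac12-L,\frac12+L]$. In part (b) it holds because they are within $\frac12+L$ of a tournament in which $a$ is a member, and of one in which it is not. Consequently, an $o(1)$ change in total variation alters $\mathbb Ef$ by $o(\gamma\log n)$. These estimates are for $n\to\infty$ with $m$ fixed, and are uniform in $\gamma$.

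*Part (a): pairing a path with a cut.* Choose a uniformly random Hamiltonian path $\pi=(v_1=a,v_2,\dots,v_n)$. Independently choose a uniform integer $i\in[n/3,2n/3]$. Put $U=\{v_1,\dots,v_i\}$ and $e=(v_i,v_{i+1})$. Define two matrices, each with entry $\frac12$ at $e$.

- $D^-(\pi,e)$ has $\frac12+L$ on the other edges of $\pi$, and $\frac12-L$ on all remaining edges.
- $D^+(U,e)$ has $\frac12-L$ on the other edges from $U$ to $U^c$, and $\frac12+L$ on all remaining edges.

The only edge of $\pi$ from $U$ to $U^c$ is $e$. Hence $D^-\le D^+$, and monotonicity gives
$$\mathbb Ef(D^-)\le\mathbb Ef(D^+).\tag{17}$$

Condition on $U$. Then $e$ is uniform on the $d=(i-1)(n-i)$ candidate edges in $(U\setminus\{a\})\times U^c$, and $d\ge n^2/5$ for large $n$. Give each candidate the entry $\frac12+\xi$, and give all other edges their values in $D^+$. Initially every edge leaving $U$ has entry at most $\frac12-\rho$, so $f\le\frac12-\rho+\delta$. By Eqs. (15) and (16), the terminal mean of $f$ is at most $\frac12+\delta-(1-2/m)\gamma\log d$.

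Now reset a uniformly chosen candidate $e$ to $\frac12$. By Lemma 5, applied to the absorption event, this changes the law by $o(1)$. The resulting matrix dominates $D^+(U,e)$. Therefore
$$\mathbb Ef(D^+)\le\tfrac12+\delta-(1-2/m)\gamma\log(n^2/5)+o(\gamma\log n).$$

Next condition on $\pi$. Then $e$ is uniform on $d'\ge n/4$ candidate edges of $\pi$. Give each candidate the entry $\frac12-\xi$, using Lemma 4 with $d'$ and its starting distance $\rho'$. Give all other edges their values in $D^-$. Initially $\pi$ has width $\frac12+\rho'$, so $f\ge\frac12+\rho'-\delta$. Run the walks and reset a uniform candidate $e$ to $\frac12$. The resulting matrix is dominated by $D^-(\pi,e)$, so the same argument gives
$$\mathbb Ef(D^-)\ge\tfrac12-\delta+(1-2/m)\gamma\log(n/4)-o(\gamma\log n).$$

Substituting both estimates into Eq. (17) yields $2\delta\ge(3(1-2/m)-o(1))\gamma\log n$.

*Part (b), TC.* Split the alternatives into $U\ni a$ and $U^c$, with $|U|=\lfloor n/2\rfloor$. Put a fixed strongly connected tournament on each part. For the $d=\lfloor n^2/4\rfloor$ pairs $x\in U$, $y\notin U$, set $D_{xy}=\frac12+\xi$ and $D_{yx}=1-D_{xy}$.

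Let $M_0$ direct all these pairs into $U$, so that $a\notin\mathrm{TC}(M_0)$. Initially $\|D-M_0\|=\frac12-\rho$, and hence $f\le\frac12-\rho+\delta$.

With probability $1-(1-p)^d=1-o(1)$, some walk is absorbed. Reversing that edge of $M_0$ gives a tournament at distance $\frac12$ from $D$ in which $a$ reaches every vertex. On this event $f\ge\frac12-\delta$. Eqs. (15) and (16) now give $2\delta\ge(2(1-2/m)-o(1))\gamma\log n$.

*Part (b), UC.* Take disjoint sets $V,W$ of size $d=\lfloor(n-1)/2\rfloor$ that avoid $a$. Let $a$ beat all of $V$ and lose to all of $W$. A leftover vertex, if there is one, loses to everyone. Fix arbitrary orientations inside $V$ and inside $W$. Then $a\in\mathrm{UC}$ exactly when each vertex of $W$ loses to some vertex of $V$. Only the $V\times W$ block of $D$ will vary, with the opposite block determined by reciprocity.

A *null* column of this block has all entries $\frac12+\xi$. A *planted* column instead has $\frac12-\xi$ in one uniformly chosen row. Consider two processes with independent columns:

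- In the first, every column is planted. Its initial matrix is within $\frac12-\rho$ of a tournament with $a\in\mathrm{UC}$.
- In the second, one uniformly chosen column is null and the others are planted. Its initial matrix is within $\frac12-\rho$ of a tournament with $a\notin\mathrm{UC}$.

Let $\mu_1$ and $\mu_0$ be their terminal laws. By Eqs. (15) and (16),
$$\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f\ge2(1-2/m)\gamma\log d-2\delta.\tag{18}$$

A terminal planted column has no entry above $\frac12$ exactly when its planted walk was absorbed, which has probability $p$. By Lemma 5, conditioning one uniformly chosen column on this event changes $\mu_1$ by at most $1/(2\sqrt{pd})$. The conditioned column is distributed as a null column with one uniform entry reset to $\frac12$. By Lemma 5 again, its law is within $1/(2\sqrt{pd})$ of the null law.

Thus $\mu_1$ and $\mu_0$ are within $1/\sqrt{pd}=o(1)$ in total variation. Eq. (18) gives $\delta\ge(1-2/m-o(1))\gamma\log n$.

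In all three cases, choosing first $m$ and then $n_0$ large proves the theorem. ∎

### A.4 Proof of Theorem 3: harmonic means

Fix $a$. Put $E^{(k)}_b=\exp(Q^{(k)}_{ab}/\gamma)$, $w_{bb}=1$, and $H(x,y)=2xy/(x+y)$ with $H(0,0)=0$. The function $H$ is continuous, nondecreasing and homogeneous, and $H(x,y)\le2\min(x,y)$. The canonical recurrence becomes
$$E^{(k)}_b=\frac1n\sum_cH(E^{(k-1)}_c,w_{cb}),\qquad\bar E_b=\frac1K\sum_{k\le K}E^{(k)}_b,\qquad e^{-t_a/\gamma}=\frac1{n-1}\sum_{b\ne a}\frac1{\bar E_b}.\tag{19}$$

Solving the recurrence for $y_k$ gives
$$y_k=\frac{(2n-2)(n/2)^{k-1}-n}{n-2}.$$
Since $y_k\ge\frac n2y_{k-1}$, we have $y_{n-1}\le Y_n\le\frac n{n-2}y_{n-1}$, which proves Eq. (10). The bounds $n\le y_k\le n^{k-1}$ for $k\ge2$ give the comparison with Eq. (1) stated after the theorem.

*Members.* Put $A=e^{(1-\eta)/\gamma}$, so every edge of $M$ has $w_e\ge A$. We claim that
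$$E_b^{(k)}\ge A/y_k\quad\text{if }M\text{ has a walk of length }k\text{ from }a\text{ to }b.\tag{20}$$
This is clear for $k=1$. For the induction step, keep only the term of Eq. (19) given by the walk's penultimate vertex, and use $\frac1nH(A/y_{k-1},A)=A/y_k$.

If $a\in\mathrm{TC}(M)$, its $j$-th nearest other vertex $b$ is at distance at most $j\le K$. As $y_k$ increases with $k$, we get $1/\bar E_b\le Ky_j/A$. Summing over $j$ in Eq. (19) proves Eq. (11).

*Nonmembers.* Let $S=\mathrm{TC}(M)$, $\sigma=|S|\ge1$ and $B=e^{\eta/\gamma}$, and suppose $a\notin S$. No edge of $M$ enters $S$ from outside. For $b\in S$, define
$$z_b^{(1)}=0,\qquad z^{(k)}_b=1+\frac2n\sum_{c\in S:\,c\to b}z_c^{(k-1)}.$$
We claim that $E_b^{(k)}\le B(1+z_b^{(k)})$. The case $k=1$ holds because $M_{ab}=0$. For the induction step, a term of Eq. (19) with $c\in S$ and $c\to b$ is at most $2B(1+z_c^{(k-1)})$. Every other term has $w_{cb}\le B$, so it is at most $2B$. Averaging the $n$ terms proves the claim.

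The vectors $z^{(k)}$ are nondecreasing in $k$. Hence $z=z^{(K)}$ satisfies
$$\bar E_b\le B(1+z_b),\qquad z_b\le1+\frac2n\sum_{c\in S:\,c\to b}z_c.$$
Multiply the second inequality by $z_b$ and sum over $S$. Each unordered pair in $S$ occurs exactly once, so with $Z=\sum_bz_b$ we obtain
$$\sum_bz_b^2\le Z+\frac1n\Big(Z^2-\sum_bz_b^2\Big).$$
Since $\sum_bz_b^2\ge Z^2/\sigma$, this gives $Z\le n\sigma/(n+1-\sigma)$. By Cauchy–Schwarz,
$$\sum_{b\in S}\frac1{\bar E_b}\ge\frac{\sigma^2}{B(\sigma+Z)}\ge\frac{\sigma(n+1-\sigma)}{B(2n+1-\sigma)}\ge\frac1{2B}.$$
The last step uses $\sigma(n+1-\sigma)\ge n$. Eq. (19) now proves Eq. (12).

*Sharpness for members.* Let $M$ have edges $i\to i+1$, and $j\to i$ whenever $j\ge i+2$. Take $a=1$ and $D=(1-\eta)M$. As $\gamma\to0$, $E_b^{(k)}/A$ converges to $x_b^{(k)}$, where
$$x^{(1)}_b=\mathbf 1\{b=2\},\qquad x^{(2)}_b=\tfrac1n\mathbf 1\{b=3\},\qquad x_b^{(k)}=\frac1n\sum_{c\to b}H(x_c^{(k-1)},1)\le\zeta\sum_{c\to b}x_c^{(k-1)}$$
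and $\zeta=2/n$. So $\sum_kx_n^{(k)}$ is at most $1/n$ times the sum of $\zeta^{\text{length}}$ over all walks from $3$ to $n$.

Such a walk is determined by its sequence of backward edges. A backward edge of span $j\ge2$ has at most $n$ possible starting vertices. It adds $j+1$ steps to the minimum length $n-3$. For $n\ge5$ it follows that
$$\sum_kx_n^{(k)}\le\frac{\zeta^{n-3}}n\sum_{q\ge0}\Big(\frac{n\zeta^3}{1-\zeta}\Big)^q=\frac{\zeta^{n-2}}2\Big(1-\frac8{n(n-2)}\Big)^{-1}.$$
Keep only the term $b=n$ in the last sum of Eq. (19), and apply Eq. (10). This gives
$$\liminf_{\gamma\to0}\frac{1-t_1-\eta}\gamma\ge\log\frac{KY_n}{n-1}-O(1/n).$$

*Sharpness for nonmembers.* Let $b$ beat everyone. Let $a$ lie on a 3-cycle whose vertices all beat the remaining $n-4$ vertices. Set $D$ equal to $1$ on the edges of $M$ and to $\eta$ on the other off-diagonal entries.

Each of those $n-4$ vertices $c$ is reached from $a$ by walks of every positive length. Eq. (20), with $e^{1/\gamma}$ in place of $A$, shows that $E_c^{(k)}/B\to\infty$ for each $k$ as $\gamma\to0$. Hence $\liminf E_b^{(k)}/B\ge2(n-4)/n$ for $k\ge2$. Every vertex $c\notin\{a,b\}$ is reached within two steps, so $\bar E_c/B\to\infty$. Eq. (19) gives
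$$\liminf_{\gamma\to0}\frac{t_a-\eta}\gamma\ge\log\Big(2(n-1)\cdot\frac{n-4}n\cdot\frac{K-1}K\Big)=\log(2(n-1))-O(1/n).$$

*Sharpness for UC.* Let $c$ beat everyone, and let $a$ beat everyone except $c$. Obtain $D$ from $M$ by multiplying row $c$ by $1-\eta$. Then $v(c,a)=\eta$, and $D_{ba}=0$ for $b\ne c$. Although $a$ is covered,
$$u_a=1-\gamma_c\log\frac{e^{(1-\eta)^2/\gamma_c}+n-2}{n-1}=2\eta-\eta^2+\gamma_c\log(n-1)-o(\gamma_c).\qquad∎$$

### A.5 Proof of Proposition 1

The score $t_a$ is a composition of the functions in Lemma 1, so its curvature is at most $1/\gamma$. Conversely, any curvature bound $\Gamma$ implies
$$|f(D+h)+f(D-h)-2f(D)|\le\Gamma\|h\|^2.$$

*TC.* Let only row $a$ of $D$ be nonzero, with entries at least $1/4$. Column $a$ is zero, so $Q^{(k)}_{aa}\le\gamma\log2$ for all $k$. It follows that $Q^{(k)}_{ab}\le2\gamma\log2$ for $k\ge2$. Therefore
$$t_a=\operatorname{smin}_\gamma\{D_{ab}:b\ne a\}-\gamma\log K+o(\gamma).$$
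Set two entries of the row to $\frac12$ and the others to $1$. Let $h$ move those two entries by $\lambda\gamma$ and $-\lambda\gamma$. The second difference is $-2\gamma\log\cosh\lambda+o(\gamma)$. Hence $\liminf\gamma\Gamma\ge2\lambda^{-2}\log\cosh\lambda$, which tends to $1$ as $\lambda\to0$.

*UC.* Choose distinct $c_1,c_2\ne a$. For all $b\notin\{a,c_1,c_2\}$, set $D_{ab}=1$ and $D_{c_ia}=D_{c_ib}=z_i$. Set all other entries to zero. For $z_i$ in a compact subset of $(0,1)$,
$$D_{c_ia}(1-v(c_i,a))=z_i^2+\gamma_cz_i\log\frac{n-2}{n-3}+o(\gamma_c),$$
and all other cover terms vanish. Start from $z_1=z_2=z$, and let $h$ move $z_1$ and $z_2$ by $\lambda\gamma_c$ and $-\lambda\gamma_c$. The second difference of $u_a$ is $-2\gamma_c\log\cosh(2z\lambda)+o(\gamma_c)$. Hence $\liminf\gamma_c\Gamma\ge2\lambda^{-2}\log\cosh(2z\lambda)$. Letting $\lambda\to0$ and then $z\to1$ gives the constant $4$. ∎
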